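# The Worst Case of Kolev's Method for the Regularity Radius of Interval Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kolev's method for the regularity radius of an $n\times n$ interval matrix iterates on the signs of two eigenvectors and then verifies constant sign conditions. It was proposed as a polynomial-time method for the matrices that pass this verification. For every sufficiently large $n$, we construct a rational interval matrix of polynomial bit size that passes it, but on which the iteration, in exact arithmetic, takes at least $4^n/n^C$ steps, where $C$ is an absolute constant. The computed eigenvalue is always simple and increases strictly until it is optimal. No terminating run has more than $4^n$ steps, so the bound is sharp up to a polynomial factor. It is also shown to be PSPACE-hard to decide whether the iteration ends at a verified optimum or runs forever.

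**Keywords:** interval matrices, regularity radius, sign iteration, lower bounds

**AMS subject classifications:** 65G40, 68Q17, 68Q25

## 1 Introduction

Consider an $n\times n$ interval matrix $\mathbf A=[A^c-R,A^c+R]$ with nonsingular center $A^c$ and radius $R\ge0$. Its regularity radius is

$$r^*=\inf\{r\ge0:\ [A^c-rR,A^c+rR]\text{ contains a singular matrix}\}.\tag{1.1}$$

Put $M=-(A^c)^{-1}$ and $D_z=\operatorname{diag}(z)$. The matrices $D_yRD_z$ with $y,z\in\{\pm1\}^n$ will be called *vertex matrices*. There are at most $4^n/2$ of them. Poljak and Rohn [10] proved that

$$1/r^*=\mu^*:=\max\{|\mu|:\ \mu\text{ is a real eigenvalue of }MB,\ B\text{ a vertex matrix}\},\tag{1.2}$$

and that computing $r^*$ is NP-hard.

Several methods try to avoid exponential work on favorable inputs. Jansson and Rohn [5] test regularity by a search through orthants. Hartman and Hladík [4] adapt this search to $r^*$; it involves at most $2^n$ orthants, each giving tractable subproblems.

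Kolev [6] instead moves between vertex matrices, guided by the signs of eigenvectors (Procedure 3.1 of [6], here called *the procedure*). He then checks optimality through constant sign conditions on two linear interval systems. His paper reports that the procedure typically needs fewer than $n$ iterations, and states that $r^*$ is found in polynomial time whenever the sign conditions hold. A corresponding statement for parametric matrices appears in [7].

We show that the procedure can visit a $1/\operatorname{poly}(n)$ fraction of the $4^n/2$ possible vertex matrices, even when the sign conditions hold and every move improves the eigenvalue. Its worst case is therefore roughly the square of that of the orthant search. Safeguards that intervene only when a move fails to improve the eigenvalue do not affect this conclusion.

We know of no earlier lower bound stated for the procedure. The closest work concerns threshold networks. If $A^c$ is symmetric and $R$ is the all-ones matrix, the procedure is the synchronous update of a symmetric threshold network, for which Goles and Martínez [2] give transients of length $2^{n/3}$. Haken and Luby [3] give exponential examples for steepest descent. Asymmetric networks can cycle through all their states [8], and Orponen [9] simulates convergent asymmetric networks by symmetric ones driven by a counter. We borrow the idea of running a computation beside a counter in Theorem 3.2. A network with $n$ units has only $2^n$ states, however. To reach the base 4, the two eigenvectors must carry independent information while a single eigenvalue keeps increasing.

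Section 2 reduces the problem to the design of certain circuits. Section 3 constructs them and proves the main results. Section 4 gives a small example, and Section 5 discusses the scope of the results.

## 2 Transformation into a problem on circuits

Throughout, $e$ is the all-ones vector, $e_i$ is a unit vector, and $J$ is the all-ones matrix. An eigenvalue is called *dominant* if it is positive, algebraically simple and larger than the moduli of all the others.

### 2.1 The procedure and the sign conditions

The procedure starts at $B=R$. An iteration finds the real eigenvalue $\mu$ of $MB$ of largest modulus, replacing $B$ by $-B$ if necessary to make it positive. It computes suitably normalized vectors with

$$MBx=\mu x,\qquad M^TB^Ty=\mu y,\tag{2.1}$$

and passes to

$$B^+=D_{\operatorname{sgn}y}\,R\,D_{\operatorname{sgn}x}.\tag{2.2}$$

It stops when two consecutive iterations produce the same sign vectors. We assume exact arithmetic and a fixed rule for ties.

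In our runs, $\mu$ is dominant and $x,y$ have no zero components. Normalization then affects only the overall sign of $B^+$, so we identify $B$ with $-B$ when describing a run. The procedure continues while $B^+\ne\pm B$, and stops at most one iteration after $B^+=\pm B$.

Let $s$ index a component of the final $x$ of largest modulus, and let $\bar s$ denote the other indices. The constant sign conditions [6, Assumptions 3.1 and 3.2] concern the interval system

$$(\mu A^c_{\bar s\bar s}+[-R_{\bar s\bar s},R_{\bar s\bar s}])\,\xi=-\mu A^c_{\bar ss}+[-R_{\bar ss},R_{\bar ss}]\tag{2.3}$$

and its analogue for $\mathbf A^T$. Besides simplicity of the eigenvalue, they require bounded interval solutions with no component containing zero. Algorithm 4.2 of [6] uses the hull of the solution set. Algorithm 4.1 uses the enclosure of [11], which is the hull after preconditioning by the midpoint inverse.

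For $M_{ss}\ne0$, put

$$S=M_{\bar s\bar s}-M_{\bar ss}M_{s\bar s}/M_{ss},\qquad \xi^c=M_{\bar ss}/M_{ss},\qquad E=\mu^{-1}|S|R_{\bar s\bar s}.$$

Then $S=-(A^c_{\bar s\bar s})^{-1}$, and $\xi^c$ solves the midpoint system. Every solution of (2.3), preconditioned or not, satisfies $|\xi-\xi^c|\le E|\xi|+\mu^{-1}|S|R_{\bar ss}$. Both enclosures therefore exist and exclude zero if

$$\rho(E)<1,\qquad w:=\mu^{-1}(I-E)^{-1}|S|\,(R_{\bar s\bar s}|\xi^c|+R_{\bar ss})<|\xi^c|.\tag{2.4}$$

We call a run *successful* if it stops with the dominant eigenvalue $\mu^*$ and (2.4) holds for both $\mathbf A$ and $\mathbf A^T$. Both algorithms of [6] then return $r^*$ after their first sign test.

### 2.2 Circuits

A *circuit* is an acyclic directed graph with rational edge weights. Its sources carry variables $v_0,\dots,v_p$ and its sinks carry $u_0,\dots,u_p$. Of the other vertices, $q$ carry distinct variables $\delta_1,\dots,\delta_q$ and are called *switches*. The rest carry the constant 1. A *state* $\sigma$ assigns $\pm1$ to each variable, with $u_0=v_0=1$.

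The *value* $f(\sigma)$ is the sum, over all source–sink paths, of the product of the weights and variables on the path. The *in-signal* $X$ of a vertex is the corresponding sum over paths from a source to that vertex, omitting the vertex's own variable. The *out-signal* $Y$ is defined in the same way from paths to a sink. Eliminating the constant vertices gives

$$X_\delta=Qv+ZD_\delta X_\delta,\qquad X_u=Wv+PD_\delta X_\delta,\qquad f=u^TX_u,\tag{2.5}$$

with rational matrices $W,P,Q,Z$, where $Z$ is strictly triangular in a topological order. The out-signals satisfy the transposed equations.

The *successor* $\sigma^+$ is obtained by simultaneously replacing each variable other than $u_0,v_0$ by the sign of the corresponding partial derivative of $f$:

$$u_j^+=\operatorname{sgn}X_{u_j},\qquad v_j^+=\operatorname{sgn}Y_{v_j},\qquad \delta_i^+=\operatorname{sgn}(X_{\delta_i}Y_{\delta_i}).\tag{2.6}$$

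A state is *nondegenerate* if none of these derivatives vanishes. One pair, denoted by $(u_p,v_p)$ with $p\ge1$, is designated the *stop pair*.

### 2.3 Realization by an interval matrix

**Lemma 2.1** *Given a circuit and a state $\sigma_0$, one can construct in polynomial time a rational interval matrix of order $n=p+q+2$, with nonsingular center and $R=\operatorname{diag}(J_{p+2},I_q)$, with the following properties. The states correspond to vertex matrices $B(\sigma)$, distinct even up to sign, with $B(\sigma_0)=R$. Moreover:*

*(a) Each $MB(\sigma)$ has a dominant eigenvalue $\mu(\sigma)<\mu^*/2$, and $f(\sigma)<f(\sigma')$ implies $\mu(\sigma)<\mu(\sigma')$.*

*(b) If $\sigma$ is nondegenerate and its stop pair is $(-1,-1)$, the procedure moves from $B(\sigma)$ to $B(\sigma^+)$.*

*(c) If $\sigma$ is nondegenerate and its stop pair is $(1,1)$, the procedure reaches $\mu^*$ from $B(\sigma)$ in at most two moves, through strictly increasing dominant eigenvalues, and the run is successful.*

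**Proof:** The rule (2.2) and the conditions (2.4) are preserved by sign changes of rows and columns of $\mathbf A$ and by positive scalings of its rows. We may therefore work with $R=\operatorname{diag}(J_{p+2},KI_q)$ for some $K>0$, and ignore the requirement $B(\sigma_0)=R$.

Index the first block by $0,0',1,\dots,p$. All indices other than $0,0'$, including those of the second block, are called *ordinary*. Obtain $M_1$ from $\begin{pmatrix}W&P\\Q&Z\end{pmatrix}$ by inserting a zero row and a zero column with index $0'$. Let $\omega>0$ bound all row and column sums of $|M_1|$. Put

$$a=e_0+e_{0'},\qquad b=(e_0-e_{0'})/2,\qquad g=K(b+e_p)+2\omega e,$$

$$M=M_1+Kbb^T+ag^T+ga^T+Laa^T.\tag{2.7}$$

We shall choose first $K$ and then $L$ large. For a state $\sigma$, let

$$\tilde u=(1,-1,u_1,\dots,u_p)^T,\quad \tilde v=(1,-1,v_1,\dots,v_p)^T,\quad B(\sigma)=\operatorname{diag}(\tilde v\tilde u^T,KD_\delta).$$

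*Step 1: choice of $K$.* Let $B=B(\sigma)$. Since $a^TB=0$ and $Ba=0$, the problems (2.1) do not involve $L$. Regarding $a,b$ as vectors in the first block, we have

$$K^{-1}MB\longrightarrow\begin{pmatrix}(b+(1+v_p)a)\tilde u^T&*\\0&ZD_\delta\end{pmatrix}\qquad(K\to\infty).$$

Here $\tilde u^Tb=1$, $\tilde u^Ta=0$, and $ZD_\delta$ is nilpotent. The limit has eigenvalues $1,0,\dots,0$, so for large $K$ there is a dominant eigenvalue $\mu$, with $\mu/K\to1$.

Write its eigenvector as $x=(x',x'')$ according to the blocks. Its limiting direction is $(b+(1+v_p)a,0)$, so it can be normalized by $\tilde u^Tx'=\mu$. Then $x=M(\tilde v,(K/\mu)D_\delta x'')$. The second block of this equation reads

$$x''=Qv+(K/\mu)ZD_\delta x'',$$

whence $x''\to X_\delta$. The first block now gives

$$x_j\to X_{u_j}\ \ (1\le j\le p),\qquad x_0=K(\tfrac32+v_p)+O(1),\qquad x_{0'}=K(\tfrac12+v_p)+O(1),\tag{2.8}$$

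and, after multiplication by $\tilde u^T$,

$$\mu=K+f(\sigma)+o(1).\tag{2.9}$$

By transposition, the same formulae hold for $y$, with out-signals in place of in-signals and with $u,v$ exchanged.

There are finitely many states. Hence one large $K$ gives (b) and the order statement in (a). Under the hypothesis of (c), it gives $x_0,x_{0'},y_0,y_{0'}>0$. The next matrix then belongs to

$$\mathcal B=\{B:\ |B|\le R,\ B_{ij}=1\text{ for }i,j\in\{0,0'\}\}.$$

*Step 2: the optimum.* Fix $K$ and let $L\to\infty$. Uniformly on the compact set $\mathcal B$, we have $L^{-1}MB\to aa^TB$, a rank-one matrix of trace 4. Thus $MB$ has a dominant eigenvalue $\mu=(4+o(1))L$, and we may normalize so that $x,y\to a$.

For ordinary $i$, row $i$ of $M$ is row $i$ of $M_1$ plus $g_ia^T$, where $g_i\ge2\omega$. Since $|Ba|\le2e$,

$$\mu x_i\to(M_1Ba)_i+4g_i\ge6\omega>0.$$

So $x>0$ throughout $\mathcal B$ for large $L$, and likewise $y>0$. The procedure therefore moves from any matrix in $\mathcal B$ to $R$ and stays there. Moreover,

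$$d\mu=\mu\,\frac{y^T(dB)x}{y^TBx},\qquad y^TBx\to4.$$

Hence $\mu$ is strictly increasing in each free entry of $B$, and $R$ is its unique maximizer on the convex set $\mathcal B$.

A vertex matrix outside $\pm\mathcal B$ satisfies $a^TB=0$ or $Ba=0$, so the spectrum of $MB$ is independent of $L$. For large $L$, every vertex matrix $B\ne\pm R$ thus has $\rho(MB)<\rho(MR)$. By (1.2), the dominant eigenvalue of $MR$ is $\mu^*$. Also, the dominant eigenvalues on $\mathcal B$ exceed $2\mu(\sigma)$ for every $\sigma$.

*Step 3: the sign conditions.* At $B=R$ we have $s\in\{0,0'\}$. Let $s'$ be the other of these two indices. By (2.7), $S$ remains bounded as $L\to\infty$, and for ordinary $i,j$,

$$S_{ij}\to(M_1)_{ij},\qquad S_{is'}\to(M_1)_{is'}-(M_1)_{is}.$$

The ordinary rows of $|S|$ therefore have sums at most $\omega+o(1)$. Furthermore,

$$\xi^c_{s'}\to1,\qquad L\xi^c_i\to(M_1)_{is}+g_i\ge\omega\quad(i\text{ ordinary}).$$

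It follows that $E=O(1/L)$ and $R_{\bar s\bar s}|\xi^c|+R_{\bar ss}\le(2+o(1))e$. Since $\mu\sim4L$, we obtain $w=O(1/L)$, and $Lw_i\le\omega/2+o(1)$ for ordinary $i$. This proves (2.4) for either choice of $s$. The same argument applies to the transpose.

*Step 4: nonsingularity and bit size.* The quantities in (1.2), (2.1) and (2.4) are defined even if $M$ is singular. The conclusions rest on finitely many strict inequalities: dominance, signs of eigenvector components, comparisons of spectral radii at vertex matrices, and (2.4). They persist if $M$ is replaced by $M+\varepsilon I$, which is nonsingular for all small $\varepsilon>0$. We take $A^c=-(M+\varepsilon I)^{-1}$.

Each requirement on $K$, then on $L$, and then on $1/\varepsilon$ holds for all large values of that parameter. Consider one such requirement, for one vertex matrix or a pair of them. Eigenvectors are columns of adjugates, and the entries of $S$ and $\xi^c$ are rational functions whose signs can be fixed first. The requirement is thus a first-order formula with a bounded number of real variables, namely the parameter and some eigenvalues. Its polynomials have number, degree and bit length polynomial in the size of the circuit.

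By quantifier elimination with a bounded number of variables [1, Chapter 14] and Cauchy's root bound, its truth value is constant beyond a threshold of polynomial bit length. The bound is uniform over the vertex matrices. We may therefore take $K,L,1/\varepsilon$ to be powers of two whose exponents are fixed polynomials in the size of the circuit. $\Box$

## 3 Construction of a long run

### 3.1 Outline of the construction

In Lemma 2.1, a pair $(u_j,v_j)$ has four states but costs only one row of the matrix. We use $m$ pairs as the digits of a counter in base 4, and make $f$ essentially equal to the count. Only $O(\log m)$ switches are available to locate and perform the carries.

The difficulty is that (2.6) is reciprocal. A term through which a switch reads the digits also disturbs the digits and changes $f$. Section 3.2 cancels these effects exactly. Section 3.3 then builds the counter.

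### 3.2 Steering the switches

A *controlled circuit* differs from a circuit in three respects.

1. In place of switches it has *control bits* $c_1,\dots,c_h\in\{\pm1\}$. Each may be carried by up to $\kappa$ vertices. Along every directed path, the indices of the control bits strictly increase.
2. Each bit is updated by $c_i^+=\operatorname{sgn}\ell_i$. Here $\ell_i$ is a prescribed rational linear form, in $u$ alone or in $v$ alone, that vanishes at no state.
3. One pair is a *clock*: $(u_*,v_*)=(\chi,-\chi)$ in every state, and $\chi^+=-\chi$.

Its value is denoted by $F$. The remaining pairs with $j\ne0$ follow the signs of the derivatives of $F$, and nondegeneracy refers to these derivatives only.

**Lemma 3.1** *A controlled circuit can be transformed in polynomial time into a circuit with the same pairs and at most $(\kappa+2)h$ switches. Its states embed in those of the new circuit, with the pairs unchanged, so that $f-F$ is constant. Nondegenerate states remain nondegenerate and keep their successors.*

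**Proof:** Let $H$ be large. For each $i$, add two vertices joined only to sources and sinks. The first carries $c_i$ and the second carries a new switch $\eta_i$. Choose the edge weights to give the following in-signals and out-signals.

| | first vertex (in, out) | second vertex (in, out) |
|---|---|---|
| $\ell_i$ a form in $v$ | $H\ell_i,\ Hu_0$ | $H\ell_i,\ -Hu_*$ |
| $\ell_i$ a form in $u$ | $Hv_0,\ H\ell_i$ | $Hv_*,\ H\ell_i$ |

In both cases the value changes by $H^2(c_i-\chi\eta_i)\ell_i$. Embed the states by $\eta_i=\chi c_i$. The added term then vanishes, as do its derivatives with respect to $u_j,v_j$ for $j\ne0,*$. Rule (2.6) gives

$$\eta_i^+=-\chi\operatorname{sgn}\ell_i=\chi^+c_i^+,$$

as required.

Next consider the $t\le\kappa+1$ vertices carrying $c_i$, with the new one listed first. Together they multiply their vector $X$ of in-signals by $c_iI_t$. Let $T$ be a rational matrix whose first column is $e$ and whose other columns form a basis of $e^\perp$. The first row of $T^{-1}$ is then $e^T/t$. Replace the multiplication by $c_iI_t$ with multiplication by

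$$T^{-1}\operatorname{diag}(\delta_{i1},\dots,\delta_{it})\,T,$$

using $t$ distinct switches and some constant vertices. Do this for every $i$. The graph remains acyclic by condition 1.

Embed the states by $\delta_{i1}=\dots=\delta_{it}=c_i$. The displayed matrix is then $c_iI_t$, so the value and all other signals are unchanged. If $Y$ is the vector of out-signals of the replaced vertices, the new switches have signals

$$TX=X_1e+O(1),\qquad T^{-T}Y=Y_1e/t+O(1).$$

The remainders come from the original circuit and do not depend on $H$. Both $|X_1|$ and $|Y_1|$ are positive multiples of $H$, and $X_1Y_1=H^2\ell_i$. For large $H$, all $t$ switches therefore move to $\operatorname{sgn}\ell_i$.

Finally, add an edge from $v_*$ to $u_*$ whose weight $H'$ exceeds in modulus the rest of the signals at these two vertices, in every state. It makes the clock entries exchange their values and adds the constant $-H'$ to $f$. All path sums have polynomial bit length, so $H$ and $H'$ can be chosen with polynomial bit length. $\Box$

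### 3.3 The counter

Encode the digits by

$$\gamma(0)=(1,-1),\quad\gamma(1)=(-1,1),\quad\gamma(2)=(-1,-1),\quad\gamma(3)=(1,1).$$

For $N=\sum_{j=1}^m4^{j-1}N_j$ with $N_j\in\{0,1,2,3\}$, define $U(N),V(N)\in\{\pm1\}^m$ by $(U_j,V_j)=\gamma(N_j)$. A *reading state* of $N$ has $\chi=c_1=-1$ and $(u_j,v_j)=(V_j,U_j)$ for $1\le j\le m$. Its other control bits are arbitrary.

**Lemma 3.2** *One can construct, in time polynomial in $m$, a controlled circuit with pairs indexed by $0,*,1,\dots,m$, with $h=O(\log m)$ and $\kappa\le75$, that behaves as follows. Each reading state of $N$ is followed by a state with $(u_j,v_j)=(U_j,V_j)$, and then by a reading state of $N+1\bmod4^m$. These states are nondegenerate. If $N<4^m-1$, each of the two steps increases $F$ by at least $3/8$.*

**Proof:** We omit factors $u_0=v_0=1$ from the formulae.

*Storage.* Put

$$F_0=\frac{u_*}4+\sum_{j=1}^m4^{j-1}\Big(\frac32+u_jv_j+\frac{u_j+v_j}4+\frac{u_jv_*+u_*v_j}4\Big).\tag{3.1}$$

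This is realized by edges from sources to sinks. Checking the four codes shows that the bracket equals $N_j$ in a reading state, and also when $\chi=1$ and $(u_j,v_j)=(U_j,V_j)$. In both cases $F_0=N+\chi/4$. Moreover,

$$\frac{\partial F_0}{\partial u_j}=4^{j-1}\Big(v_j+\frac{1-\chi}4\Big),\qquad \frac{\partial F_0}{\partial v_j}=4^{j-1}\Big(u_j+\frac{1+\chi}4\Big).\tag{3.2}$$

These derivatives have the signs of $v_j$ and $u_j$, respectively, and moduli between $1/2$ and $4^m$. So $F_0$ alone exchanges the entries of each pair.

*Reading.* Let $\alpha$ and $\beta$ be the first positions of $-1$ in $U(N)$ and $V(N)$, with the value $m+1$ if there is none. Put $k=\min(\alpha,\beta)$, and let $d=0,1,2$ according as $\beta<\alpha$, $\alpha<\beta$ or $\alpha=\beta$. If $k\le m$, then $N_k=d$ and all lower digits are 3. If $k=m+1$, all digits are 3.

For arbitrary signs $\epsilon_1,\dots,\epsilon_{m+1}$, the form

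$$\sum_{j=1}^m\epsilon_j2^{-j}\,\frac{1-v_j}2+\epsilon_{m+1}2^{-m-1}$$

has the sign of its first nonzero term. In a reading state this sign is $\epsilon_\alpha$. Thus each binary digit of $\alpha$ can be read into a control bit by a form in $v$. Likewise, each binary digit of $\beta$ can be read by a form in $u$.

Take also $\ell_1=v_*$, so that $c_1=\chi$ at all times. Altogether $h=2\lceil\log_2(m+2)\rceil+1$.

*Writing.* Let $\Lambda=4^{m+3}$, $(U^\circ,V^\circ)=\gamma(d)$ and $(\hat U,\hat V)=\gamma(d+1)$. Define

$$\phi_j=\hat V\Lambda^{2(k-j)+1}-\Lambda^{4(k-j)},\qquad \psi_j=\hat U\Lambda^{2(k-j)+1}+\Lambda^{4(k-j)},$$

$$G_{k,d}=\sum_{j=1}^m\big[\phi_j(u_j-1)+\psi_j(v_j-1)\big]-\phi_k(U^\circ-1)-\psi_k(V^\circ-1).\tag{3.3}$$

The value of the controlled circuit will be

$$F=F_0+\frac{1+c_1}2\,G_{k,d},\tag{3.4}$$

where $k,d$ are determined by the integers $\alpha,\beta$ stored in the control bits.

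*Size of the circuit.* The numbers $\phi_k,\psi_k$ depend only on $d$. For fixed $d$, (3.3) is therefore a sum of five terms

$$\lambda^k\cdot(\text{linear form in }u)\cdot(\text{linear form in }v),\qquad\lambda\in\{1,\Lambda^2,\Lambda^4\},$$

whose forms do not depend on $k$.

An automaton reading the bits of $\alpha$ and $\beta$ alternately, most significant first, determines $d$ with five states: less, greater, equal, and equal with a pending 0 or 1. For fixed $d$, the number $k$ is a specified one of $\alpha,\beta$, so $\lambda^k$ is a product of factors each depending on one bit. Attach these factors to the transitions. Then $\lambda^k$ times the indicator of the given $d$ is an entry of a product of $5\times5$ matrices, one for each control bit $c_2,\dots,c_h$, numbered in reading order.

A matrix depending on one sign $c_i$ has the form $\Gamma+c_i\Gamma'$. It is realized by five vertices carrying $c_i$, together with constant vertices. Place the resulting 15 products in parallel, each preceded by the factor $(1+c_1)/2$. This realizes (3.4) with $\kappa\le75$ and satisfies condition 1.

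*The two steps.* In a reading state, $c_1=-1$. Hence $F=N-1/4$, and (3.2) exchanges the entries of every pair. The next state has $\chi=c_1=1$, $(u_j,v_j)=(U_j,V_j)$, and the correct $\alpha,\beta$ in its control bits.

In that state, $\phi_j$ and $\psi_j$ are added to the two derivatives (3.2). There are three cases.

- For $j<k$, we have $\phi_j<-4^m$ and $\psi_j>4^m$. The pair becomes $(-1,1)$.
- For $j=k$, both moduli are at least $\Lambda-1>4^m$. The pair becomes $(\hat V,\hat U)$.
- For $j>k$, both moduli are at most $2/\Lambda<1/2$. The entries are exchanged.

None of the derivatives vanishes, and the result is a reading state of $N+1\bmod4^m$.

It remains to evaluate (3.3) in the intermediate state when $k\le m$. The terms with $j<k$ vanish because $u_j=v_j=1$. The term with $j=k$ is cancelled by the last two terms. Hence $|G_{k,d}|\le8m/\Lambda<1/8$. The three successive values of $F$ are

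$$N-\tfrac14,\qquad N+\tfrac14+G_{k,d},\qquad N+\tfrac34,$$

which proves the last assertion. $\Box$

### 3.4 Main results

**Theorem 3.1** *There is an absolute constant $C$ such that, for every sufficiently large $n$, one can construct in time polynomial in $n$ a rational $n\times n$ interval matrix with nonsingular center and*

$$R=\operatorname{diag}(J_{n-q},I_q),\qquad q=O(\log n),$$

*on which the procedure, in exact arithmetic, has the following properties.*

*(i) It performs at least $4^n/n^C$ iterations.*

*(ii) Its eigenvalues are dominant and increase strictly until they reach $\mu^*$.*

*(iii) The run is successful, so the constant sign conditions hold at their first test, for both outer and hull solutions.*

*Conversely, every terminating run on an $n\times n$ interval matrix has at most $4^n$ iterations.*

**Proof:** Apply Lemma 3.1 to the counter of Lemma 3.2. The resulting circuit has $p=m+1$ and at most $77h$ switches. Choose the largest $m$ with $m+3+77h\le n$, so that $m=n-O(\log n)$. Add idle switches, with value 1, in-signal $v_0$ and out-signal $u_0$, until $p+q+2=n$.

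Designate the leading digit as the stop pair, and start at a reading state of $N=2\cdot4^{m-1}$. For $2\cdot4^{m-1}$ consecutive states the stop pair is $(-1,-1)$. It becomes $(1,1)$ in a reading state of $3\cdot4^{m-1}$. All these states are nondegenerate, and $f$ increases at every step. Lemma 2.1 now gives (ii), (iii) and at least $2\cdot4^{m-1}\ge4^n/n^C$ iterations.

For the converse, the sign vectors of one iteration determine those of the next. In a terminating run they are therefore distinct until the final repetition. The same holds for the vertex matrices that produced them. The number of iterations is thus at most $4^n/2+1$. $\Box$

The next result shows that the outcome of a long run cannot be predicted efficiently by other means, unless P = PSPACE.

**Theorem 3.2** *For rational interval matrices with nonsingular center and radius of the form $\operatorname{diag}(J,I)$, it is PSPACE-hard to distinguish the following behaviors of the procedure in exact arithmetic.*

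*(i) The eigenvalues increase strictly to $\mu^*$, and the run is successful.*

*(ii) The procedure never stops, and all its eigenvalues are below $\mu^*/2$.*

**Proof:** Consider a network $\zeta_j(t+1)=\operatorname{sgn}\ell'_j(\zeta(t))$, $1\le j\le\nu$, whose affine forms vanish at no sign vector. It is PSPACE-hard to decide whether a designated unit, initially $-1$, ever becomes 1. Indeed, two layers of AND and OR units perform one step of a polynomial-space Turing machine (cf. [9]).

Take the counter with $m=\nu$, started at a reading state of 0. Add pairs $(u'_j,v'_j)$ and control bits $c'_j$ with the forms $\ell'_j(v')$. Add to $F$ the term

$$\frac1{32\nu}\sum_{j=1}^{\nu}c'_j(u'_j+v'_j),\tag{3.5}$$

and start with $u'=v'=c'=\zeta(0)$. Both entries of the $j$th new pair copy $c'_j$ at each step. Hence $u'=v'=\zeta(\lfloor t/2\rfloor)$ at time $t$, and all states are nondegenerate. Make the pair of the designated unit the stop pair, and apply Lemmas 3.1 and 2.1.

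If the unit ever becomes 1, it does so within $2^\nu-1$ network steps, before the counter wraps around. The term (3.5) changes by at most $1/8$ per step, so $F$ increases strictly until then. Lemma 2.1 gives (i).

Otherwise, Lemma 2.1(b) applies forever. The clock changes the state at every step, so the procedure never stops, and Lemma 2.1(a) gives (ii). $\Box$

## 4 A small example

Section 3.2 of [6] asserts that the eigenvalue increases until the signs become stationary, and deduces finite termination. This fails already for $n=2$. Let

$$A^c=\operatorname{diag}(-1,1+\varepsilon),\qquad R=J_2,\qquad\varepsilon>0.$$

Then $M=\operatorname{diag}(1,-1/(1+\varepsilon))$. At $B=zz^T$, both eigenvectors are proportional to $Mz$. Hence $z$ alternates between $(1,1)^T$ and $(1,-1)^T$, with

$$\mu=\frac{\varepsilon}{1+\varepsilon},\qquad\text{whereas}\qquad\mu^*=\frac{2+\varepsilon}{1+\varepsilon}.$$

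Stopping when $\mu$ fails to increase restores termination, but the resulting bound $1/\mu$ exceeds $r^*$ by the factor $1+2/\varepsilon$. Some safeguard is therefore necessary. Theorem 3.1(ii) shows that no safeguard which accepts the improving moves (2.2) can make the procedure polynomial.

## 5 Concluding remarks

The longest terminating runs of the procedure have length $4^n$ up to a polynomial factor. This remains true among runs that are strictly improving and satisfy the sign conditions. A uniformly random starting vertex matrix does not change the base: on the matrices of Theorem 3.1, it lies in the first half of the long run with probability at least $n^{-O(1)}$. The expected number of iterations is thus at least $4^n/n^{O(1)}$.

Theorem 3.1 is a lower bound for the procedure, and it does not say that $r^*$ is hard to compute for these matrices. When the first sign test succeeds, the reduced final eigenvectors lie in the same enclosures as the midpoint solutions. Their signs can then be read from row $s$ and column $s$ of $M$. Trying these $n$ candidate starts repairs the polynomial-time claim in that case.

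The constructed matrices use widely separated scales, and the exponent $C$ has not been optimized. The results therefore do not contradict the short runs observed in [6]. We do not know whether the polynomial loss in Theorem 3.1 can be replaced by a constant.
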